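\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rel}{\mathscr{R}}
\newcommand{\Lif}{\mathscr{L}}

\begin{document}

\begin{abstract}
We give a short, complete proof of the compositionality theorem of Lavaei, Soudjani and Zamani for general Markov decision processes. The theorem concerns finite networks with independent uncertainties in which related states produce related internal inputs. It states that $(\epsilon_i,\delta_i)$-simulations of the subsystems combine into an $(\epsilon,\delta)$-simulation of the network, with $\epsilon=\sum_i\epsilon_i$ and $\delta=1-\prod_i(1-\delta_i)$. We obtain all the marginal and probability conditions from one fact: functions of independent random variables are independent. We also remove a step from the output estimate, which lowers $\epsilon$ to $(\sum_i\epsilon_i^2)^{1/2}$ in the same Euclidean norm, and we show that the resulting constants are optimal over this class of networks. The lifting is the original one, so the proof streamlines and completes the original argument rather than replacing its idea.
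\end{abstract}

\title[Compositionality of Approximate Probabilistic Relations]{Compositionality of Approximate Probabilistic Relations for General MDPs via Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} Abstracting a large stochastic control system in one piece is usually too expensive. A common remedy is to abstract its components and connect the abstractions in the same pattern. This requires a theorem that turns local error bounds into a global one. For general Markov decision processes (gMDPs), Lavaei, Soudjani and Zamani provide such a theorem as their main compositionality result \cite[Theorem 4.3]{LSZ19}. We ask how little is needed to prove all of it.

{\bf Related literature.} Simulation relations based on lifting, and their preservation under parallel composition, are studied for discrete models in \cite{SL95}. For approximate bisimulation of such models, bounds of the form $1-\prod_i(1-\delta_i)$ are derived in \cite{GT13}. The $\delta$-lifted relations for single gMDPs are due to \cite{HSA17}. For deterministic networks, \cite[Theorem 1]{MSSM16} composes disturbance bisimulations, with a global error equal to the maximum norm of the vector of local errors. Our output estimate is the Euclidean counterpart of that bound. Representing a joint law by a pair of random variables, and coupling independent coordinates one at a time, are standard devices of the coupling method \cite{Lin92}.

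{\bf Our Contributions.} We prove \cite[Theorem 4.3]{LSZ19} under its original hypotheses: finitely many subsystems, independent uncertainties, and related internal inputs at related states. No result of \cite{LSZ19} or \cite{HSA17} is used. There are two simplifications.
\begin{itemize}
\item The theorem asserts six conditions on liftings: two marginals and one probability bound for the transitions, and the same three for the initial laws. A single sampling argument gives all six. The proof in \cite{LSZ19} computes one of them and leaves the others implicit.
\item The triangle inequality in the output estimate is unnecessary. Without it, $\sum_i\epsilon_i$ improves to $(\sum_i\epsilon_i^2)^{1/2}$.
\end{itemize}
The gain in simplicity is modest. The original proof consists of only two displayed computations, and ours uses the same product lifting, which the theorem itself prescribes. We have not found a proof based on a different and simpler idea. We do show that on some networks this lifting is the only one, and that the conclusion can fail without independence.

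{\bf Recent Works.} Liftings are relaxed to sub-probability couplings in \cite{SHHS22} in order to handle parametric uncertainty, and that approach is carried over to networks in \cite{SHHS23}. Compositional bisimulations of stochastic networks are studied in \cite{SBSJS26}. The relation there allows a matching internal input to be chosen within a tolerance, so it differs from the one considered here.

{\bf Organization.} Sections~\ref{sec:gmdp} and~\ref{sec:lifting} recall the models and the relations. Section~\ref{sec:network} states the theorem and shows its limits. Section~\ref{sec:case} evaluates the constants and compares the two proofs. Proofs are collected in the Appendix. All numbering and comments concerning \cite{LSZ19} refer to its arXiv version.

\section{General Markov Decision Processes}\label{sec:gmdp}

\subsection{Preliminaries and Notations}\label{sec:prelim}
All spaces are Borel subsets of Euclidean spaces, $\|\cdot\|$ is the Euclidean norm, and $[x_1;\ldots;x_N]$ is the vector with blocks $x_1,\ldots,x_N$. We write $x\Rel\hat x$ for $(x,\hat x)\in\Rel$, and $\xi\sim\Phi$ when the random variable $\xi$ has law $\Phi$. We identify $\prod_i(X_i\times\hat X_i)$ with $(\prod_iX_i)\times(\prod_i\hat X_i)$.

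Random variables $Z_1,\ldots,Z_N$ are independent when their joint law is the product of their laws. Borel functions $f_1(Z_1),\ldots,f_N(Z_N)$ are then independent too, because $\{f_i(Z_i)\in A_i\}=\{Z_i\in f_i^{-1}(A_i)\}$.

A \emph{kernel} is a family of probability measures $K(\cdot\mid z)$ such that $z\mapsto K(A\mid z)$ is Borel for every Borel set $A$. Substituting a Borel map for $z$ gives a kernel. A finite product $\bigotimes_iK_i(\cdot\mid z)$ of kernels is also a kernel, since the sets on which it is Borel in $z$ form a Dynkin system containing the rectangles. These two facts are already needed to define a network.

\subsection{The Model}
\begin{definition}
A gMDP $\Sigma=(X,W,U,\pi,T,Y,h)$ consists of spaces $X$, $W$, $U$, $Y$ of states, internal inputs, external inputs and outputs, an initial law $\pi$ on $X$, a kernel $T(\cdot\mid x,w,\nu)$ giving the law of the next state, and a Borel output map $h:X\to Y$.
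\end{definition}
When there are no internal inputs, $W$ and $w$ are omitted.

\section{Liftings and Approximate Probabilistic Relations}\label{sec:lifting}

The next two definitions are those of \cite{HSA17,LSZ19}, with the first phrased in terms of random variables.

\begin{definition}
Let $\Rel_x\subseteq X\times\hat X$ be Borel, and let $\Phi$ and $\Theta$ be laws on $X$ and $\hat X$. A \emph{$\delta$-lifting} of $(\Phi,\Theta)$ for $\Rel_x$ is the law of a random pair $(\xi,\hat\xi)$ such that
\[
\xi\sim\Phi,\qquad \hat\xi\sim\Theta,\qquad \mathbb P\{\xi\Rel_x\hat\xi\}\ge1-\delta .
\]
\end{definition}

\begin{definition}\label{def:sim}
Let $\Sigma$ and $\widehat\Sigma=(\hat X,\hat W,\hat U,\hat\pi,\hat T,Y,\hat h)$ be gMDPs with a common output space. We write $\widehat\Sigma\preceq_\epsilon^\delta\Sigma$, and say that $\Sigma$ \emph{$(\epsilon,\delta)$-stochastically simulates} $\widehat\Sigma$, if there are a Borel relation $\Rel_x\subseteq X\times\hat X$, a relation $\Rel_w\subseteq W\times\hat W$, and a kernel $\Lif(\cdot\mid x,\hat x,w,\hat w,\hat\nu)$ on $X\times\hat X$ with the following properties.
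\begin{itemize}
\item[(S1)] If $x\Rel_x\hat x$, then $\|h(x)-\hat h(\hat x)\|\le\epsilon$.
\item[(S2)] If $x\Rel_x\hat x$, $\hat w\in\hat W$ and $\hat\nu\in\hat U$, there is an input $\nu=\nu(x,\hat x,\hat w,\hat\nu)\in U$ such that, whenever $w\Rel_w\hat w$, the measure $\Lif(\cdot\mid x,\hat x,w,\hat w,\hat\nu)$ is a $\delta$-lifting of $\big(T(\cdot\mid x,w,\nu),\hat T(\cdot\mid\hat x,\hat w,\hat\nu)\big)$ for $\Rel_x$.
\item[(S3)] The pair $(\pi,\hat\pi)$ has a $\delta$-lifting for $\Rel_x$.
\end{itemize}
The map $\nu$ in (S2) is the \emph{interface}. For gMDPs without internal inputs, delete $w$, $\hat w$ and $\Rel_w$.
\end{definition}

\section{Interconnected gMDPs and Compositionality}\label{sec:network}

\subsection{Interconnected gMDPs}
Take gMDPs $\Sigma_i=(X_i,W_i,U_i,\pi_i,T_i,Y_i,h_i)$, $i=1,\ldots,N$, whose output maps are split into blocks $h_i=[h_{i1};\ldots;h_{iN}]$. Block $h_{ii}$ is the external output, and block $h_{ij}$ with $j\ne i$ is sent to $\Sigma_j$. At the joint state $x=[x_1;\ldots;x_N]$, subsystem $i$ therefore receives the internal input
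\[
g_i(x):=[h_{ji}(x_j)]_{j\ne i},
\]
which is required to lie in $W_i$. The maps $g_i$ are Borel.

\begin{definition}\label{def:net}
The interconnection $\mathcal I(\Sigma_1,\ldots,\Sigma_N)$ is the gMDP without internal inputs that has state space $X=\prod_iX_i$, input space $U=\prod_iU_i$, output $h(x)=[h_{11}(x_1);\ldots;h_{NN}(x_N)]$, and
\begin{equation}\label{eq:net}
\pi=\bigotimes_{i=1}^N\pi_i,\qquad
T(\cdot\mid x,\nu)=\bigotimes_{i=1}^NT_i(\cdot\mid x_i,g_i(x),\nu_i).
\end{equation}
\end{definition}
The products in \eqref{eq:net} express the independence of the uncertainties in different subsystems.

\subsection{Compositional Abstractions}
Let $\widehat\Sigma_1,\ldots,\widehat\Sigma_N$ be abstractions whose outputs are split in the same way, with interconnection maps $\hat g_i$. For $\epsilon_i\ge0$ and $\delta_i\in[0,1]$, put
\[
\epsilon_*:=\Big(\sum_{i=1}^N\epsilon_i^2\Big)^{1/2},\qquad
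\delta_*:=1-\prod_{i=1}^N(1-\delta_i).
\]

\begin{theorem}\label{thm:main}
Let $\Sigma=\mathcal I(\Sigma_1,\ldots,\Sigma_N)$ and $\widehat\Sigma=\mathcal I(\widehat\Sigma_1,\ldots,\widehat\Sigma_N)$. Assume that $\widehat\Sigma_i\preceq_{\epsilon_i}^{\delta_i}\Sigma_i$ with relations $\Rel_{x_i},\Rel_{w_i}$, kernel $\Lif_i$ and interface $\nu_i$, for each $i$. Set $\Rel_x:=\prod_i\Rel_{x_i}$ and assume that
\begin{equation}\label{eq:comp}
g_i(x)\,\Rel_{w_i}\,\hat g_i(\hat x)\qquad\text{for all }(x,\hat x)\in\Rel_x\text{ and all }i.
\end{equation}
Then $\widehat\Sigma\preceq_\epsilon^{\delta_*}\Sigma$ for every $\epsilon\ge\epsilon_*$, with relation $\Rel_x$ and with kernel and interface
\begin{align}
\Lif(\cdot\mid x,\hat x,\hat\nu)&=\bigotimes_{i=1}^N\Lif_i\big(\cdot\mid x_i,\hat x_i,g_i(x),\hat g_i(\hat x),\hat\nu_i\big),\label{eq:lift}\\
\nu(x,\hat x,\hat\nu)&=\big[\nu_i(x_i,\hat x_i,\hat g_i(\hat x),\hat\nu_i)\big]_{i=1}^N.\label{eq:int}
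\end{align}
\end{theorem}
See the Appendix for the proof.

\begin{remark}
Since $\sum_i\epsilon_i\ge\epsilon_*$, the choice $\epsilon=\sum_i\epsilon_i$ gives \cite[Theorem 4.3]{LSZ19}, including its relation, lifting and interface. The quantifier in \cite[(4.6)]{LSZ19} is printed over $\Rel_{x_i}$. We quantify over $\Rel_x$, as \cite[Remark 4.4]{LSZ19} does, which is the weaker assumption. Definition~\ref{def:sim} does not require a measurable interface, but \eqref{eq:int} is Borel whenever the $\nu_i$ are.
\end{remark}

\subsection{Limits of the Result}
This subsection is not used in the proof of Theorem~\ref{thm:main}. We first show that no other relation or lifting yields better constants for all networks, apart from the vacuous choice $\delta=1$.

\begin{proposition}\label{prop:sharp}
Given $\epsilon_i\ge0$, $\delta_i\in[0,1)$ and any $c>\epsilon_*$, there are finite gMDPs satisfying the hypotheses of Theorem~\ref{thm:main} with the following property. If some relation and kernel establish $\widehat\Sigma\preceq_\epsilon^\delta\Sigma$ with $\epsilon<c$ and $\delta<1$, then $\epsilon\ge\epsilon_*$, $\delta\ge\delta_*$, the relation is $\Rel_x$, and the kernel equals \eqref{eq:lift} at related states.
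\end{proposition}
The construction, given in the Appendix, resembles \cite[Example 1]{GT13} in its probabilistic part. The next example shows that independence cannot be dropped from the hypotheses.

\begin{example}\label{ex:dep}
Let $N=2$, with all inputs and internal outputs zero. In each concrete and abstract subsystem, let the state be a fresh fair bit at every time, including time zero, and let the external output be that bit. The equality relation gives $\widehat\Sigma_i\preceq_0^0\Sigma_i$, and \eqref{eq:comp} holds.

Now replace the products in \eqref{eq:net} by joint laws with the same marginals, under which the two concrete bits always agree and the two abstract bits always differ. In every coupling of the initial laws, the network outputs are almost surely at distance $1$. Hence (S1) and (S3) cannot both hold with $\epsilon<1$ and $\delta<1$.
\end{example}

\section{Case Study}\label{sec:case}

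Both networks in \cite[Section 6]{LSZ19} have $N=4$ and $\delta_i=0.001$, so $\delta_*=1-0.999^4<0.004$. We take the local relations and the compositionality conditions reported there as given. For the first network $\epsilon_i=1.25$, and Theorem~\ref{thm:main} gives $\epsilon_*=2.5$ in place of $\sum_i\epsilon_i=5$. For the second $\epsilon_i=5$, and the bound drops from $20$ to $10$. The abstractions and interfaces are unchanged. In general, equal positive local errors give an improvement by the factor $\sqrt N$.

\subsection{Comparison}
The table shows how each proof meets the requirements of Definition~\ref{def:sim}. The items left implicit in \cite{LSZ19} are routine, and their omission does not affect the validity of that theorem.

\begin{center}
\begin{tabular}{lll}
\toprule
Requirement & Proof in \cite{LSZ19} & Present proof\\
\midrule
(S1) & triangle inequality, local bounds & local bounds\\
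(S2), probability bound & product computation & sampling argument\\
(S2), both marginals & implicit & the same argument\\
(S3), all three conditions & implicit & the same argument\\
$\Lif$ is a kernel & implicit & as for $T$ in \eqref{eq:net}\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}
For finite networks with independent uncertainties that satisfy \eqref{eq:comp}, compositionality follows by sampling the local liftings independently and adding the squared output errors. The constants obtained are optimal over this class. Better bounds must therefore use more information about the subsystems than the numbers $\epsilon_i$ and $\delta_i$.

\section{Appendix}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
The product $\Rel_x$ is Borel, and \eqref{eq:lift} is a kernel for the same reason as $T$ (Section~\ref{sec:prelim}). Fix $(x,\hat x)\in\Rel_x$ and $\hat\nu\in\hat U$, and let $\nu$ be given by \eqref{eq:int}. Since $h_{ii}$ and $\hat h_{ii}$ are corresponding blocks of $h_i$ and $\hat h_i$, property (S1) follows from
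\[
\|h(x)-\hat h(\hat x)\|^2=\sum_i\|h_{ii}(x_i)-\hat h_{ii}(\hat x_i)\|^2\le\sum_i\epsilon_i^2 .
\]

By \eqref{eq:comp} and (S2) for subsystem $i$, the $i$th factor of \eqref{eq:lift} is a $\delta_i$-lifting of the $i$th factors of $T(\cdot\mid x,\nu)$ and $\hat T(\cdot\mid\hat x,\hat\nu)$. Draw pairs $(\xi_i,\hat\xi_i)$ independently from these liftings, so that the stacked pair $(\xi,\hat\xi)$ has law \eqref{eq:lift}. As functions of independent pairs, the $\xi_i$ are independent, so are the $\hat\xi_i$, and so are the events $\{\xi_i\Rel_{x_i}\hat\xi_i\}$. Therefore
\[
\xi\sim T(\cdot\mid x,\nu),\qquad
\hat\xi\sim\hat T(\cdot\mid\hat x,\hat\nu),\qquad
\mathbb P\{\xi\Rel_x\hat\xi\}\ge\prod_i(1-\delta_i),
\]
which is (S2). Drawing the pairs from the $\delta_i$-liftings of $(\pi_i,\hat\pi_i)$ instead gives (S3).
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{prop:sharp})}
Let every input space consist of the zero vector alone, and let all internal outputs be zero. Take real external outputs and
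\[
X_i=\{0,1\},\quad \hat X_i=\{0\},\quad h_{ii}(0)=\epsilon_i,\quad h_{ii}(1)=c,\quad \hat h_{ii}(0)=0 .
\]
Let $\pi_i$ put mass $\delta_i$ on state $1$, and let $T_i=\pi_i$ at both states. Set $\Rel_{x_i}=\{(0,0)\}$ and $\Rel_{w_i}=W_i\times\hat W_i$. The law of $(\xi_i,0)$ with $\xi_i\sim\pi_i$ serves as both the initial and the transition $\delta_i$-lifting. Thus $\widehat\Sigma_i\preceq_{\epsilon_i}^{\delta_i}\Sigma_i$, and \eqref{eq:comp} holds.

Suppose that a relation $\Rel$ establishes $\widehat\Sigma\preceq_\epsilon^\delta\Sigma$ with $\epsilon<c$ and $\delta<1$. Every $x\ne0$ has $\|h(x)\|\ge c$, so (S1) gives $\Rel\subseteq\{(0,0)\}=\Rel_x$. By (S3), $\Rel$ is nonempty. Hence $\Rel=\Rel_x$ and $\epsilon\ge\|h(0)\|=\epsilon_*$.

Since $\hat X$ is a single point, a measure on $X\times\hat X$ is determined by its first marginal. The lifting in (S2) must therefore be \eqref{eq:lift}. It gives $\Rel_x$ mass exactly $\prod_i(1-\delta_i)$, so $\delta\ge\delta_*$.
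\end{proof}

\end{document}
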